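# An Asymptotically Sharp Threshold for Counting List Colourings of Linear Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Path coupling gives an approximation scheme for the number of $k$-colourings of a linear hypergraph of maximum degree $\Delta$ when $k>2\Delta$. If every edge has $r$ vertices, however, the local lemma supplies colourings for $\Delta$ as large as $k^{r-1}/er$.

We determine, asymptotically in $k$, where approximate counting becomes hard for list colourings. Fix $r\ge2$, $\varepsilon>0$ and a sufficiently large list size $k$, and consider $r$-uniform linear hypergraphs of colour degree at most $\Delta$. There is a deterministic fully polynomial approximation scheme when
$$\Delta\le(1-\varepsilon)\frac{k^{r-1}}{e(r-1)},$$
and approximation is NP-hard when $\Delta\ge(1+\varepsilon)k^{r-1}/e(r-1)$.

The algorithm applies to general systems of forbidden patterns of bounded size which satisfy a corresponding degree condition and have small local degree. In particular, for fixed large $k$, it counts the ordinary $k$-colourings of uniform linear hypergraphs throughout the range of the symmetric local lemma.

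## 1 Introduction

For a #P-hard counting problem with a natural density parameter, one would like to know the density at which efficient approximation ceases to be possible. Bubley and Dyer [3] introduced path coupling as a general means of bounding this density from below. One of their principal applications was hypergraph colouring, where for linear hypergraphs their condition is $k>2\Delta$. Bordewich, Dyer and Karpinski [2] improved the constant for uniform hypergraphs. For graphs, Mizgerd [15] has recently proved rapid mixing for all $k\ge\Delta+2$.

For edges of size $r\ge3$, a linear relation between $k$ and $\Delta$ is far from the truth. The local lemma of Erdős and Lovász [4] gives colourings when $\Delta\le k^{r-1}/er$. In this range the single-site Markov chain need not be irreducible [7], and other methods have been developed, following Moitra [16]; see [11, 12, 20]. The counting local lemma of Liu, Wang, Yin, Zhang and Zhou [14] reaches degrees of order $k^{(r-1)/2}$. Little more is possible in general: Galanis, Guo and Wang [8] prove hardness at degree $5k^{r/2}$, for even $k$ and even $r\ge4$.

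The edges of these hard instances have large intersections. For linear hypergraphs, Frieze and Anastos [6] sample colourings at degrees of order $k^{r-1}$, but they need $k=\Omega(\log n)$, where $n$ is the number of vertices. For fixed $k$, the published algorithms known to us do not go beyond order $k^{r/2}$. This includes the algorithm of Feng, Guo and Wang [5] for the linear case.

We reach order $k^{r-1}$ for fixed large $k$, with a constant which is best possible for list colourings. Section 2 contains two theorems. The first gives an approximation scheme for constraint systems of small local degree, and the second gives the matching hardness result. Section 3 applies them to colouring problems. The scheme is deterministic, and the degree of its polynomial running time depends on $k$.

### 1.1 Notation and preliminaries

We have $n$ *sites* and $k$ *colours*. An *item* is a pair consisting of a site and a colour. A *pattern* $f$ is a set of items at distinct sites, and $V(f)$ is its set of sites. A *system* $I$ is a set of sites together with a multiset of patterns, called *constraints*. A *solution* consists of one item at each site, and contains no constraint.

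We write $\Omega(I)$ for the set of solutions, $Z(I)$ for their number, and $\mu_I(f)$ for the probability that a uniform solution contains $f$. The *local degree* is the largest number of constraints which contain a given item and meet a given other site.

We use three operations on systems.

- $I+f$ has the additional constraint $f$. Thus $Z(I+f)=(1-\mu_I(f))Z(I)$.
- $I-H$ is obtained by *deleting* the sites in $H$ and all constraints which meet them.
- For an item $x$ at $v$, *pinning* $x$ gives the system $I^x$. This is $I-v$ with the additional constraints $f\setminus x$, for all constraints $f\ni x$.

The solutions of $I^x$ correspond to the solutions of $I$ which contain $x$. Deletions and pinnings at distinct sites commute. An item $x$ is *dead* if $\{x\}$ is a constraint, and *live* otherwise. Pinning a dead item creates an empty constraint, and leaves no solutions.

A hypergraph is *linear* if any two edges share at most one vertex. Suppose each vertex has a list of $k$ colours. A *list colouring* chooses a colour from each list so that no edge is monochromatic. This is a system with one constraint for each edge and each colour common to the lists of that edge. The *colour degree* is the largest number of these constraints containing one item. For a linear hypergraph the local degree is at most 1.

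An *fptas* is a deterministic algorithm which approximates $Z(I)$ within a factor $e^{\pm\eta}$, in time polynomial in $n$ and $1/\eta$.

## 2 Two threshold theorems

**Theorem 1 (Counting)** *For every $r\ge2$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Fix integers $k\ge2$ and $1\le\ell\le ck/\ln k$. There is an fptas for systems with $k$ colours, constraints of sizes between $2$ and $r$, and local degree at most $\ell$, in which every item $x$ satisfies*
$$(r-1)\sum_{f\ni x}\left(\frac{e^{1/(r-1)}}{k}\right)^{|f|-1}\le1-\varepsilon.\tag{1}$$

**Theorem 2 (Hardness)** *Fix $r\ge2$, $\varepsilon>0$, an integer $k$ sufficiently large in terms of these, and an integer $\Delta\ge(1+\varepsilon)k^{r-1}/e(r-1)$. It is NP-hard to approximate within a factor $2$ the number of list colourings of an $r$-uniform linear hypergraph with lists of size $k$ and colour degree at most $\Delta$.*

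Path coupling compares states along a path of single-site changes. We compare systems along a path of single-constraint changes, so we need only the probabilities $\mu_I(f)$. These satisfy a recursion of the kind used by Weitz [22] and by Gamarnik and Katz [9]. We show that it contracts in a suitable metric, as in the potential method of [13].

The difficulty is that the recursion pins sites, and pinning does not preserve (1). We therefore follow the recursion for only $O(\ln k)$ levels. We then *repair* the system by exposing the damaged sites of a random solution. The repair multiplies errors by $k^{O(1)}$, and the contraction pays for this. Singling out endangered sites goes back to Beck [1], and is used for counting in [12]. The main new ingredient is Lemma 4, which controls the repair even when it passes through systems far outside (1).

Until Section 2.6, fix an input satisfying the hypotheses of Theorem 1, and put
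$$m=r-1,\quad \gamma=\frac{\varepsilon}{12m},\quad p=\frac{e^{1/m}}k,\quad q=(1+\gamma)p,\quad D=k^r,\quad \theta=\frac{10\ln D}{\gamma}.$$
We take $c$ small in terms of $r$ and $\varepsilon$. The symbol $o(1)$ denotes a quantity tending to zero with $c$, uniformly over systems. Thus $1/k=o(1)$ and $\ell q\ln k=o(1)$.

Our systems are derived from the input by pinning, deleting sites and dropping constraints. They still have local degree at most $\ell$. By (1), each item lies in at most $k^m/em$ constraints. Hence each site meets fewer than $D$ constraints, and shares a constraint with fewer than $D$ other sites.

### 2.1 Slack

For an item $x$ and a site $v$ of a system $I$, define
$$\Lambda_x=\sum_{f\ni x,\ |f|\ge2}q^{|f|-1},\qquad B_v=p\sum_{x\text{ live at }v}e^{-\Lambda_x},$$
$$\Phi_v=e^{\theta(1-B_v)}+\sum_{x\text{ at }v}e^{\theta(m\Lambda_x-1)}.$$
The *slack* of $v$ is $-\theta^{-1}\ln\Phi_v$. If it is at least $b$, then $B_v\ge1+b$, and $m\Lambda_x\le1-b$ for all $x$ at $v$. A system has slack at least $b$ if all its sites do and it has no empty constraint.

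In the input, $m\Lambda_x\le(1+\gamma)^m(1-\varepsilon)\le1-\varepsilon/2$, and so $B_v\ge e^{\varepsilon/2m}\ge1+6\gamma$. Thus $\Phi_v\le(k+1)e^{-6\theta\gamma}$. Since $e^{-\theta\gamma}=D^{-10}$, the input has slack at least $5\gamma$.

We measure damage by
$$U_b(I)=\sum_v\left(\min\{1,e^{\theta b}\Phi_v\}-D^{-10}\right)^+ .$$
A site contributes $0$ if its slack is at least $b+\gamma$. It contributes $1-D^{-10}$ if its slack is at most $b$.

**Lemma 1 (Slack)** *Let $w$ be a site of $I$.*

1. *Dropping constraints or deleting sites does not lower the slack of any remaining site.*
2. *Pinning or deleting $w$ changes the slack of fewer than $D$ sites, and lowers each by at most $m\ell q$. It changes $U_b$ by at most $D$.*
3. *Let numbers $\pi_y\in[0,p]$, for $y$ at $w$, have sum at most $1$. Let $I'$ be $I^y$ with probability $\pi_y$, and $I-w$ with the remaining probability. Then $\mathbf E\,U_b(I')\le U_b(I)+D^{-9}$. If $w$ has slack at most $b$, then $\mathbf E\,U_b(I')\le U_b(I)-1+2D^{-9}$.*

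**Proof:** Part 1 is immediate from the definitions. Fix $v\ne w$. For $x$ at $v$ and $y$ at $w$, put $a_{xy}=\sum_{f\ni x,y}q^{|f|-2}$. All row and column sums of this matrix are at most $\ell$, and
$$\Lambda_x(I)=\Lambda_x(I-w)+q\sum_ya_{xy}.$$

Passing from $I-w$ to $I^y$ raises $\Lambda_x$ by at most $\min\{a_{xy},\ell q\}$, and kills $x$ only if $a_{xy}\ge1$. It therefore lowers $B_v$ by at most
$$b_y=p\sum_{x\text{ live at }v}e^{-\Lambda_x(I-w)}a_{xy}\le p\ell .$$
Also $B_v(I-w)-B_v(I)\ge(1-\ell q)q\sum_yb_y$, since $1-e^{-z}\ge z(1-z)$.

So for each of the $k+1$ terms $e^{\theta g}$ of $\Phi_v$ there are numbers $c_y\in[0,m\ell q]$ with
$$g(I^y)\le g(I-w)+c_y,\qquad g(I)\ge g(I-w)+(1-\ell q)q\sum_yc_y .$$
Only sites which share a constraint with $w$ are affected, so part 2 follows. Moreover,
$$\mathbf E\,e^{\theta g(I')}\le e^{\theta g(I-w)}\Big(1+pe^{\theta m\ell q}\,\theta\sum_yc_y\Big)\le e^{\theta g(I)},$$
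because $e^{\theta m\ell q}\le(1+\gamma)(1-\ell q)$ for small $c$. Hence $\mathbf E\,\Phi_v(I')\le\Phi_v(I)$.

By concavity of $\min\{1,\cdot\}$, the contribution of each affected site rises by at most $D^{-10}$ in expectation. The contribution of $w$ disappears. This gives part 3. □

### 2.2 Extending solutions

The next lemma uses an induction in the style of Rosenfeld [18] and of Wanless and Wood [21]. Where that method has a union bound $1-s$, we need the Poisson value $e^{-s}$.

**Lemma 2 (Extension)** *If $I$ has slack at least $\gamma$, then $Z(I-v)\le pZ(I)$ for every site $v$. Consequently $Z(I)>0$, and $\mu_I(f)\le p^{|f|}$ for every pattern $f$.*

**Proof:** The consequences follow by deleting sites one at a time, since $\mu_I(f)\le Z(I-V(f))/Z(I)$.

We use induction on the number of sites. Put $J=I-v$, so that the lemma holds for all systems $J-H$. Fix a live item $x$ at $v$. Let $\mathcal A$ be the multiset of patterns $f\setminus x$ for constraints $f\ni x$, and put $s=\sum_{g\in\mathcal A}p^{|g|}$. Then $s\le\Lambda_x\le1$. It suffices to prove
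$$Z(I^x)\ge(e^{-s}-o(1))Z(J),\tag{2}$$
since summing over $x$ then gives $pZ(I)\ge(B_v-o(1))Z(J)\ge Z(J)$.

For a site $u$ of $J$ and a pattern $\sigma$, let $F_u(\sigma)$ count the items $y$ at $u$ for which no constraint $f\ni y$ of $J$ has $f\setminus y\subseteq\sigma$. Put
$$\xi_u(\sigma)=1/\max\{F_u(\sigma),\gamma/2p\}.$$
Let $H$ be a set of at most $h$ sites of $J$, where $h$ is fixed.

*Few solutions leave little room.* Let $u\in H$, and let $\sigma$ be uniform in $\Omega(J-H)$. The number $k_u$ of live items at $u$ is at least $1/p$. Let $K$ count the constraints $f$ which contain a live item $y$ at $u$ and have $f\setminus y\subseteq\sigma$. Then $F_u(\sigma)\ge k_u-K$.

Expand $K^t$ as a sum over sequences of constraints, and apply the inductive bound on pattern probabilities. At each position, at most $tm\ell$ constraints share an item away from $u$ with an earlier constraint. The others contribute factors $p^{|f|-1}$, whose sum is at most $(1-\gamma)k_u$. Hence
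$$\mathbf E K^t\le((1-\gamma)k_u+tm\ell)^t .$$
Markov's inequality, with $t$ an arbitrarily large constant, shows that $F_u(\sigma)\ge\gamma/2p$ with probability $1-o(1)$.

*Refilling $H$.* If $\tau\in\Omega(J)$ extends $\sigma\in\Omega(J-H)$, then
$$F_u(\sigma)-h\ell\le F_u(\tau)\le F_u(\sigma)\qquad(u\in H).$$
So $\xi_u(\tau)=(1+o(1))\xi_u(\sigma)$. There are at most $\prod_{u\in H}F_u(\sigma)$ such extensions, and therefore
$$\sum_{\tau\in\Omega(J)}\prod_{u\in H}\xi_u(\tau)\le(1+o(1))Z(J-H)\le(1+o(1))p^{|H|}Z(J).\tag{3}$$

Now suppose that $\sigma\in\Omega(I^x-H)$ has $F_u(\sigma)\ge\gamma/2p$ for all $u\in H$. Fill the sites of $H$ in turn with items counted by $F_u(\sigma)$, avoiding those which share a constraint with $x$ or with an earlier choice. This gives at least $\prod_{u\in H}(F_u(\sigma)-h\ell)$ extensions in $\Omega(I^x)$. The remaining $\sigma$ number $o(1)Z(J-H)$. Thus
$$Z(I^x-H)\le(1+o(1))\sum_{\tau\in\Omega(I^x)}\prod_{u\in H}\xi_u(\tau)+o(1)p^{|H|}Z(J).\tag{4}$$

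*Removing the obstacles to $x$.* Given $\tau\in\Omega(J)$, choose a maximal family $M$ of members of $\mathcal A$ which lie in $\tau$ and have disjoint site sets. Let $V(M)$ be the union of these sets. The rest of $\tau$ solves $I^x-V(M)$, and together with $M$ it determines $\tau$. So
$$Z(J)\le\sum_MZ(I^x-V(M)),$$
where $M$ ranges over all families in $\mathcal A$ with disjoint site sets.

Those with $|M|>t$ contribute at most $Z(J)\sum_{i>t}1/i!$. Apply (4) to the others, noting that $\sum_Mp^{|V(M)|}\le e$. Since $t$ is arbitrary,
$$1\le(1+o(1))\,\mathbf E\big[e^{\Xi(\tau)};\ \tau\in\Omega(I^x)\big]+o(1),\qquad \Xi=\sum_{g\in\mathcal A}\prod_{u\in V(g)}\xi_u,\tag{5}$$
where $\tau$ is uniform in $\Omega(J)$.

We always have $\Xi\le(2/\gamma)^m$. The terms of $\Xi$ which involve any one site sum to at most $2\ell p/\gamma=o(1)$. So, for fixed $t$, overlapping terms contribute $o(1)$ to $\Xi^t$, and (3) gives $\mathbf E\,\Xi^t\le s^t+o(1)$. As $t$ is arbitrary, $\Xi\le s+o(1)$ with probability $1-o(1)$. Substituting in (5) proves (2). □

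### 2.3 A contracting recursion

For a live item $y$ of a system $J$, put $P(J,y)=\mu_J(y)/p$. Pinning the items of a pattern $g=\{y_1,\dots,y_j\}$ in turn gives
$$\mu_J(g)=p^j\prod_{i=1}^jP(J^{y_1\cdots y_{i-1}},y_i),\tag{6}$$
unless some item is dead when its turn comes. In that case $\mu_J(g)=0$.

Let $y$ be at $v$, and put $R_x=Z(J^x)/Z(J-v)$ for each live $x$ at $v$. Pass from $J-v$ to $J^x$ by adding one constraint at a time. This gives
$$P(J,y)=\frac{R_y}{p\sum_xR_x},\qquad R_x=\prod_{f\ni x}\big(1-p^{|f|-1}Q_f\big).\tag{7}$$
By (6), each $Q_f$ is either zero or a product of $|f|-1$ values $P(J',y')$. We call these values the *inputs* of (7). Each $J'$ arises from $J$ by pinning at most $m$ live items and dropping constraints.

Put $\delta=\gamma/30$ and $\Psi(z)=1-z^m+\delta$. Define a metric on $(0,1]$ by
$$d(a,b)=\left|\int_a^b\frac{dz}{z\Psi(z)}\right|.$$
Then $\delta\,d(a,b)\le|\ln a-\ln b|\le2d(a,b)$.

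**Lemma 3 (Contraction)** *Let $J$ have slack at least $\gamma$, and regard (7) as a function of arbitrary inputs in $(0,1]$. Its value $P$ lies in $[e^{-2/m},1]$. If each input moves a distance at most $\zeta$ in the metric $d$, then $P$ moves at most $\zeta/(1+\delta)$.*

**Proof:** Put $w_f=p^{|f|-1}/(1-p)$, which is at most $q^{|f|-1}$. For live $x$ at $v$, put
$$A_x=m\Lambda_x\le1,\qquad a_x=m\sum_{f\ni x}w_fQ_f,\qquad b_x=A_x-a_x\ge0 .$$
Then $a_x-p\le-m\ln R_x\le a_x$. In particular $P\ge e^{-1/m}/pk=e^{-2/m}$.

Let $\nu_x=R_x/\sum_{x'}R_{x'}$. We have
$$(1+\gamma)P\le B_vP=R_y\sum_x\nu_x\frac{e^{-A_x/m}}{R_x}\le e^{p/m}\sum_x\nu_xe^{-(a_y+b_x)/m}.$$
Raising this to the power $m$ and using Jensen's inequality gives
$$(1+\gamma/2)P^m\le\sum_x\nu_xe^{-(a_y+b_x)}.\tag{8}$$
Hence $P\le1$.

Now let each input $z$ move with $|(\ln z)'|\le\Psi(z)$. Pad the factors of a nonzero $Q_f$ with ones until there are $m$ of them. By the inequality of arithmetic and geometric means, the sum of $\Psi$ over these factors is at most $m(1-Q_f+\delta)$. The Cauchy–Schwarz inequality then gives
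$$|(\ln R_x)'|\le m\sum_{f\ni x}w_fQ_f(1-Q_f+\delta)\le\frac{a_xb_x}{A_x}+\delta,$$
where the fraction is read as zero if $A_x=0$. Since $a_x+b_x=A_x\le1$, this fraction is at most both $a_x(1-a_x)$ and $b_x(1-b_x)$.

For $a,b\ge0$ we have
$$a(1-a)+b(1-b)\le(a+b)-\tfrac12(a+b)^2\le1-e^{-(a+b)}.$$
Also $(\ln P)'=(\ln R_y)'-\sum_x\nu_x(\ln R_x)'$. Using (8) and $P^m\ge e^{-2}$, we obtain
$$|(\ln P)'|\le1-(1+\gamma/2)P^m+2\delta\le1-P^m\le\frac{\Psi(P)}{1+\delta}.$$
Integrating along the motion of the inputs proves the lemma. □

### 2.4 Repair

If we expose a random solution site by site, the conditional probability of an item may rise far above $p$. We avoid this by using a relaxation of $Z$ whose conditional probabilities are always at most $p$.

For a system with site set $S$, put $\hat Z(I)=p^{|S|}Z(I)$. Then $\hat Z(I)=p\sum_{y\text{ at }w}\hat Z(I^y)$ for every site $w$. Let $\alpha=2D^{-9}$, and define recursively
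$$Y(I)=\max\Big\{\hat Z(I),\ \ e^{-\alpha}\max_wY(I-w),\ \ e^{-\alpha}\max_w\,p\sum_{y\text{ at }w}Y(I^y)\Big\}.\tag{9}$$
This is the value of a game in which a player may stop, delete a site or expose a site, and pays a small charge for each move. It is used only in the analysis.

**Lemma 4 (Relaxation)**

1. *If $Y(I)>0$ and $w$ is any site, the numbers $\pi_y=e^{-\alpha}pY(I^y)/Y(I)$, for $y$ at $w$, lie in $[0,p]$ and have sum at most $1$.*
2. *If $I$ has slack at least $3\gamma$, then $Y(I)=\hat Z(I)$.*

**Proof:** Induction on $|S|$ shows that adding a constraint cannot increase $Y$, and that $Y=0$ if there is an empty constraint. Thus $Y(I^y)\le Y(I-w)\le e^\alpha Y(I)$. Together with (9), this proves part 1.

We next show that, for all systems, sites $v$ and patterns $f$,
$$Y(I)\le kp\,Y(I-v),\tag{10}$$
$$Y(I)\le Y(I+f)+p^{|f|}Y(I-V(f)).\tag{11}$$
Both inequalities hold for $\hat Z$. We bound the other options in (9) by induction on $|S|$.

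For (10), a move at $w\ne v$ commutes with deleting $v$, so induction applies. A move at $v$ has value at most $kp\,Y(I-v)$, since $kp\ge1$.

For (11), a move at $w\notin V(f)$ commutes with both operations on the right. Deleting $w\in V(f)$ has the same value in $I$ as in $I+f$. Finally, suppose that $w\in V(f)$ is exposed, and let $y$ be the item of $f$ at $w$. Then $I^x=(I+f)^x$ for the other items $x$ at $w$, while induction and monotonicity give
$$Y(I^y)\le Y((I+f)^y)+p^{|f|-1}Y(I-V(f)).$$
Summing over the items at $w$ proves (11).

By (9) and (11), $Y(I+f)\ge(1-(pe^\alpha)^{|f|})Y(I)$. For nonempty $f$ this factor is at least $\exp(-q^{|f|})$. Hence $Y(I^y)\ge e^{-\Lambda_y}Y(I-w)$ for every live $y$ at $w$, and so
$$p\sum_{y\text{ at }w}Y(I^y)\ge B_w\,Y(I-w).\tag{12}$$
Exposing $w$ is therefore at least as good as deleting it whenever $B_w\ge1$.

We now prove, by induction on $|S|$, that every system of slack at least $\gamma$ satisfies
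$$Y(I)\le e^{2U_{2\gamma}(I)}\hat Z(I).\tag{13}$$
This gives part 2, since $U_{2\gamma}$ vanishes when the slack is at least $3\gamma$.

Suppose first that some site $v$ has slack at most $2\gamma$. Then $U_{2\gamma}(I-v)\le U_{2\gamma}(I)-1/2$. Also $\hat Z(I-v)\le\hat Z(I)$, by Lemma 2. Since $kp\le e$, inequality (13) follows from (10) and induction.

Otherwise every site has slack above $2\gamma$. If $Y(I)=\hat Z(I)$ we are done. If not, (12) shows that the maximum in (9) is attained by exposing some site $w$. The numbers $\pi_y$ of part 1 then sum to 1. Each $I^y$ with $y$ live has slack at least $\gamma$. By induction, Jensen's inequality and Lemma 1,
$$\hat Z(I)=p\sum_y\hat Z(I^y)\ge e^\alpha Y(I)\sum_y\pi_ye^{-2U_{2\gamma}(I^y)}\ge Y(I)\,e^{\alpha-2U_{2\gamma}(I)-2D^{-9}}.$$
This is (13). □

From now on write $U=U_{4\gamma}$ and $\lambda=D^{-4}$. Call a site *damaged* if its slack is at most $4\gamma$. Call a system *safe* if it has no damaged site and no empty constraint.

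Let $J$ have slack at least $3\gamma$, and let $W$ be a set of at most $D^2$ sites. The *repair process* draws a uniform solution of $J$ and pins its items one at a time. It first pins the sites of $W$ in a fixed order. After that it repeatedly pins the first damaged site of the current system, until none remains.

Write $J=J_0,J_1,\dots,J_N$ for the resulting systems, so that $J_N$ is safe. Put
$$M_j=e^{\lambda(U(J_j)+j/4)}.$$

**Lemma 5 (Repair)** $\displaystyle\ \mathbf E\sum_{j=0}^N(j+1)M_j\le50D^8e^{\lambda U(J)}$.

**Proof:** By Lemma 4, a possible sequence $y_1,\dots,y_j$ of pinned items has probability
$$\frac{p^j\hat Z(J_j)}{\hat Z(J)}\le\frac{p^jY(J_j)}{Y(J)}=\prod_{i=1}^je^\alpha\pi^{(i)}_{y_i},$$
where $\pi^{(i)}$ is given by part 1 of that lemma for $J_{i-1}$.

Complete $\pi^{(i)}$ to a distribution as in Lemma 1, and let $G$ be the resulting change in $U$. Since $|G|\le D$, we always have $e^\alpha\mathbf Ee^{\lambda G}\le e^{2\lambda D-\lambda/2}$. If $i>|W|$, the pinned site is damaged, and so
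$$e^\alpha\mathbf Ee^{\lambda G}\le e^\alpha\big(1+\lambda(-1+2D^{-9})+\lambda^2D^2\big)\le e^{-\lambda/2}.$$
Summing over $y_j,\dots,y_1$ in turn gives
$$\mathbf E\big[e^{\lambda U(J_j)};\ N\ge j\big]\le e^{\lambda(U(J)+2D^3-j/2)}\le2e^{\lambda U(J)}e^{-\lambda j/2}.$$
The lemma follows, because $\sum_{j\ge0}(j+1)e^{-\lambda j/4}\le25\lambda^{-2}$. □

### 2.5 The algorithm

**Proof of Theorem 1:** We define a procedure $\mathrm{Est}(I,f,L)$. Here $I$ is safe, $f$ is a nonempty pattern of size at most $r$, and $L$ is a real *budget*. It returns a number in $[0,1/2]$ which differs from $\mu_I(f)$ by at most
$$\beta=e^{\lambda(U(I)-L)}.$$
We prove this bound by induction on $\lceil L\rceil$ while describing the procedure. If $L\le0$, it returns $0$. Otherwise it takes three steps.

*Step 1: expand.* Choose $t=O(\ln k)$ with
$$(2/\delta)(1+\delta)^{-t}D^{11}\le1/2r.$$
Express $\mu_I(f)$ by (6), and expand each factor through $t$ levels of (7).

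Every system in the resulting tree arises from $I$ by pinning at most $r(t+1)$ live items and dropping constraints. For small $c$ we have $r(t+1)m\ell q\le\gamma$ and $r(t+1)<D$. By Lemma 1, each such system $J$ has slack at least $3\gamma$, has fewer than $D^2$ damaged sites, and satisfies $U(J)\le U(I)+D^2$. By Lemmas 2 and 3, all the true values $P(J,y)$ in the tree lie in $[e^{-2},1]$.

*Step 2: estimate each leaf $P(J,y)$.* Let $W$ consist of the site of $y$ and the damaged sites of $J$. Then $J-W$ is safe. An outcome of the repair process has probability proportional to
$$\omega=Z(J_N)/Z(J-W),$$
and it determines whether the solution contains $y$. Associate with each outcome the number
$$X=2De^{\lambda(1-L)}\sum_{j=0}^N(j+1)M_j .$$
Lemma 5 gives $\mathbf EX\le D^{10}\beta$. The outcomes with $X\le1$ have $N\le4L$, so we can list them by trying all sequences of live items of at most this length.

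To estimate $\omega$ for a listed outcome, let $T_j$ be the set of the first $j$ pinned sites. Join $J-W$ to $J_N$ by the following path of systems.

- In stage $j$, for $|W|\le j<N$, start from $J-T_j$. Drop, one at a time, the constraints which meet the next pinned site; there are at most $D$. Then delete that site, which divides $Z$ by $k$.
- In stage $N$, start from $J-T_N$. Add the missing constraints of $J_N$ one at a time; there are at most $ND$.

Every system on this path is safe, since it is obtained from $J-W$ or $J_N$ by dropping constraints and deleting sites. Each change of a constraint multiplies or divides $Z$ by some $1-\mu_{I'}(f')$. In stage $j$, the system $I'$ is $J_j$ with some constraints dropped, so $U(I')\le U(J_j)$.

We estimate $\mu_{I'}(f')$ by calling $\mathrm{Est}(I',f',L-1-j/4)$. By induction the error is at most $e^{\lambda(1-L)}M_j$. The function $\ln(1-z)$ is 2-Lipschitz on $[0,1/2]$. So the resulting estimate $\hat\omega$ satisfies $|\ln\hat\omega-\ln\omega|\le X$.

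Put $\hat\omega=0$ for the unlisted outcomes. Then every outcome satisfies $|\hat\omega-\omega|\le2X\omega$. After normalization, the two sets of weights are therefore within variation distance $2\mathbf EX$. This gives an estimate of $\mu_J(y)$ with error at most $2\mathbf EX$. (If no outcome is listed, then $\mathbf EX\ge1$, and the estimate $0$ will do.)

Divide this estimate by $p$, and move it to the nearest point of $[e^{-2},1]$. Its logarithm now differs from $\ln P(J,y)$ by at most $2e^2\mathbf EX/p\le D^{11}\beta$.

*Step 3: evaluate the tree.* By Lemma 3 and the choice of $t$, each factor of (6) is obtained with logarithmic error at most $\beta/2r$. The factors and their estimates lie in $(0,1]$. So the answer lies in $[0,p]$, and its error is at most $\beta/2$. This completes the induction.

We now bound the running time. The tree has at most $A_0$ leaves, where $A_0$ depends only on $r$, $\varepsilon$ and $k$. Apart from recursive calls, the procedure takes time $k^{4L}\operator{poly}(n,L)$.

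The calls in stage $j$ depend only on the first $j$ pinned items, and we make each only once. Thus at most $A_0(j+1)Dk^j$ calls have budget $L-1-j/4$. Choose a constant $A\ge k^4$ so that
$$\sum_{j\ge0}A_0(j+1)Dk^jA^{-1-j/4}\le1/2 .$$
By induction, the total time is $A^L\operatorname{poly}(n,L)$.

Finally, build the input from the system with no constraints by adding its constraints $f_1,f_2,\dots$ one at a time. There are at most $nD$ of them. If $I_i$ is the system just before $f_i$ is added, the number of solutions of the input is
$$k^n\prod_i\big(1-\mu_{I_i}(f_i)\big).$$
Each $I_i$ has slack at least $5\gamma$, so it is safe and $U(I_i)=0$. Calling $\mathrm{Est}$ with $L=\lambda^{-1}\ln(2nD/\eta)$ gives this product within a factor $e^{\pm\eta}$, in time polynomial in $n$ and $1/\eta$. □

**Remark:** Exact real arithmetic is not needed. For fixed $k$, the slack of a site takes finitely many values, so the test for damage can be tabulated. An outcome with $1<X\le5/4$ may also be listed, since $e^X-1\le2X$ still holds; we continue to search only $N\le4L$. The spare $\beta/2$ in Step 3 absorbs the rounding of all other quantities to $O(L+\ln n)$ significant bits. ○

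### 2.6 Hardness

Above the threshold, a tree can force the colour of its root in all but a negligible fraction of its colourings. Tree constructions also give the asymptotically sharp local lemma bound for satisfiability [10]. Here the forcing is only statistical, and every instance we construct is easily coloured.

**Proof of Theorem 2:** Put $m=r-1$. For a colour $a$, we define rooted hypertrees $G_d(a)$. The list of the root consists of $a$ and $k-1$ new colours, and $G_0(a)$ is the root alone. In $G_{d+1}(a)$, each new colour $b$ of the root has $\Delta$ edges. Each of these edges consists of the root and the roots of $m$ fresh copies of $G_d(b)$. The only colour common to its lists is $b$.

Let $z_d$ be the probability that the root has colour $a$ in a uniform list colouring of $G_d(a)$. Then $z_0=1/k$ and
$$z_{d+1}=\frac1{1+(k-1)(1-z_d^m)^\Delta}.$$

We claim that $kz(1-z^m)^\Delta<1-z$ for all $z\in(0,1)$, when $k$ is large. If $z\le k^{-1/2}$, then
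$$kz(1-z^m)^\Delta\le kze^{-\Delta z^m}\le k(em\Delta)^{-1/m}\le(1+\varepsilon)^{-1/m}<1-z .$$
If $z>k^{-1/2}$, the left side is at most $km(1-z)\exp(-(\Delta-1)k^{-m/2})$, which is again less than $1-z$.

So $z_d$ increases, and the recursion has no fixed point in $(0,1)$. Hence $z_d\to1$. Beyond a constant depth,
$$1-z_{d+1}\le k\big(m(1-z_d)\big)^\Delta\le(1-z_d)^2 .$$
Thus $1-z_d\le2^{-s}$ at depth $d=\log_2s+O(1)$, where the hypertree has size polynomial in $s$. Call this hypertree an *$a$-gadget*.

Take a CNF formula with three distinct variables in each clause and at most four occurrences of each variable. Deciding satisfiability of such formulas is NP-complete [19]. Create a *core* vertex for each variable, with its two literals as colours. Create another for each clause, with its three literals as colours. Fill each core list to size $k$ with private colours. Then add the following edges, always using fresh gadgets.

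- For each private colour $a$ of a core vertex, add an edge consisting of that vertex and the roots of $m$ $a$-gadgets.
- For each occurrence of a literal $a$, add an edge consisting of its variable vertex, its clause vertex and the roots of $r-2$ $a$-gadgets.

The hypergraph is linear and $r$-uniform, and has colour degree at most $\Delta$. Let $n_0$ be the number of core vertices, and choose $s=O(n_0)$ so that $k^{n_0}m2^{-s}<1/4$. Let $\Gamma$ be the product of the numbers of colourings of all the gadgets. It is computable in polynomial time, as they are trees.

If the formula is satisfiable, give each variable its false literal and each clause a true literal. Every colouring of the gadgets extends this, so $Z\ge\Gamma$.

If it is unsatisfiable, every colouring of the core either uses a private colour or gives a clause the same colour as one of its variables. An extension then requires one of at most $m$ specified gadgets to avoid its forced colour. Hence $Z\le k^{n_0}m2^{-s}\Gamma<\Gamma/4$. An approximation within a factor 2 distinguishes the two cases. □

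## 3 Applications

### 3.1 Hypergraph colourings

For an $r$-uniform hypergraph of colour degree at most $\Delta$, the left side of (1) is at most $e(r-1)\Delta/k^{r-1}$. The two theorems therefore meet.

**Corollary 1** *Fix $r\ge2$, $\varepsilon\in(0,1)$, a sufficiently large $k$, and $\Delta$. Consider counting the list colourings of $r$-uniform linear hypergraphs with lists of size $k$ and colour degree at most $\Delta$.*

1. *If $\Delta\le(1-\varepsilon)k^{r-1}/e(r-1)$, there is an fptas.*
2. *If $\Delta\ge(1+\varepsilon)k^{r-1}/e(r-1)$, there is no fully polynomial randomized approximation scheme unless $\mathrm{NP}=\mathrm{RP}$.*

Part 1 does not require linearity. It suffices that any two vertices lie in at most $ck/\ln k$ common edges.

Taking all lists equal gives an fptas for ordinary $k$-colourings, with $\Delta$ the maximum degree. When $\varepsilon<1/r$, its range strictly contains the local lemma range $\Delta\le k^{r-1}/er$. For linear triple systems and fixed large $k$, for example, $k\ge2.34\sqrt\Delta$ colours suffice, where [3] required $k>2\Delta$. Lemma 2 also shows that there are at least $(ke^{-1/(r-1)})^n$ colourings throughout the range of part 1.

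### 3.2 List colourings of graphs

For $r=2$ the threshold is $k\sim e\Delta$, where $\Delta$ is the colour degree. Reed and Sudakov [17] showed that list colourings exist once $k\ge(1+o(1))\Delta$. So, for large $\Delta$, existence and approximate counting are separated by a factor $e$.

This contrasts with ordinary colourings under a bound on the vertex degree. There $\Delta+1$ colours guarantee existence, and $\Delta+2$ give rapid mixing [15].

## 4 Conclusions and further work

We have located the approximate counting threshold for list colourings of uniform linear hypergraphs, for every fixed edge size and asymptotically in the list size. Some restriction on the local degree is necessary in Theorem 1, by [8]. We do not know whether $ck/\ln k$ is the right one.

Our hardness proof uses unequal lists, so the threshold for ordinary colourings of linear hypergraphs may be higher. Similarly, the constant in (1) is optimal for constraints of size $r$, but (1) need not be optimal for a prescribed mixture of sizes.

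Finally, our algorithm counts but does not sample, and its exponent grows with $k$. It would be useful to have a sampler for the same range whose exponent is independent of $k$.
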